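# When Is the Harmonic Projection of a Circular Coordinate an Integer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CIRCOL method of Grande and Meilă summarises a circle-valued function on a point cloud by its Dirichlet energy and its projection onto harmonic cochains. For a fixed smooth function, the projection is a vector of winding numbers. We determine how far this integrality extends to arbitrary functions on the sample, such as noisy measurements and fitted decoders. We draw $N$ points from a smooth positive density on a closed connected oriented $d$-manifold with $H^1\neq0$, select the true cohomology classes, and use a non-increasing kernel with bandwidth $h\to0$ and $Nh^d/\log N\to\infty$.

For $d\ge3$, the projections of all functions of energy at most $E_N$ approach the integer lattice if and only if $E_N=o(\log(1/h))$. If also $Nh^d/\log^4(1/h)\to\infty$, their largest distance from the lattice at fixed energy $E$ is asymptotic to an explicit constant times $(E/\log(1/h))^{(d-1)/(d-2)}$. The uniform rate is therefore logarithmic, even where the inner product converges polynomially. On surfaces, the threshold for integrality is $\pi^{-1}\log(1/h)$. For every $d\ge2$, we also describe the projections attainable, modulo the lattice, at energies of order $\log(1/h)$.

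## 1 Introduction

Angles obtained from data are seldom smooth functions of the state of a system. A tracked heading has glitches, and a torsion angle is undefined when three consecutive atoms line up. A neural population decoder is the argument of a complex signal, so it makes a full turn around every non-degenerate zero of that signal. It may also have been fitted to the sample on which it is evaluated. We would still like to know which loop in the data, if any, such an angle describes.

Building on circular coordinates [9], the CIRCOL method of Grande and Meilă [13] attaches two quantities to a candidate angle $g$: an energy $\mathcal E(g)$ and a projection $P(g)$ onto the detected cohomology. It then selects the cheapest candidates with independent projections. Both quantities use a cochain inner product that converges at rate $(\log N/N)^{2/(d+4)}$ on fixed smooth forms. For fixed smooth $g$, the vector $P(g)$ is integral. For the noisy candidates in [13, Sections 4.1 and 4.3], it is visibly not.

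The algorithm does not observe smoothness, but it does observe energy. This paper determines what a bound on the energy alone implies about the integrality of the projection.

**Contributions and outline.** We work in the sampling model of [13], on a connected oriented manifold, with a non-increasing kernel and the true classes selected.

- Integrality holds asymptotically and uniformly over all candidates of energy $o(\log(1/h))$. For $d\ge3$ this range cannot be enlarged. For $d=2$ the threshold is $\pi^{-1}\log(1/h)$ (Corollary 3.4).
- For $d\ge3$ and $Nh^d/\log^4(1/h)\to\infty$, we find the worst error below the threshold, with its exact constant, for energy levels bounded away from zero (Theorem 3.2). Small vortex rings attain it, and they can displace every meaningful coordinate from the output of the algorithm (Corollary 3.7).
- At energies of order $\log(1/h)$, the attainable projections modulo the lattice are described by hypersurfaces with a bound on their boundary mass (Theorem 3.3).
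- For $d\ge3$, a logarithmic lower bound holds for all non-negative weights, provided that the edge lengths and the errors in the inner product and harmonic Gram matrix are polynomial in $1/N$ (Theorem 3.6).

Section 2 treats the continuum, and Section 3 states the results for point clouds. Section 4 gives examples and Section 5 discusses limitations. The longer proofs are in Appendices A–C.

### 1.1 Related Work

The closest statistical results are [13] and the subsequent work of Lee and Maggs [17]. The latter prove convergence of cochain inner products uniformly over $C^2$ balls of forms, and convergence of harmonic representatives in degree one. Neither result covers candidates that are controlled only by their discrete energy.

The continuum analogue of $P(g)$ is the *momentum* of Ginzburg–Landau theory. Rubinstein and Sternberg [18] and Almeida [3] showed that maps of bounded Ginzburg–Landau energy fall into topological sectors. The energy barriers between sectors are studied in [3, 20]. Vortex rings with prescribed momentum are constructed by Bethuel, Orlandi and Smets [5]. Corona, Nardulli, Oliver-Bonafoux and Orlandi [8] study the associated codimension-two isoperimetric problem on manifolds. Ignat and Jerrard [15] describe how vortices on a surface shift the lattice of admissible fluxes.

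The geometry behind our results is thus known, and the continuum half of Theorem 3.3 rests on the $\Gamma$-convergence theorems of [1, 7, 16]. Related limits for lattice and non-local energies appear in [2, 19]. To our knowledge, two parts of the present work are new. One is the transfer of energy and projection together to a random sample, uniformly over all candidates. The other is the exact asymptotics at sublogarithmic energy, where the usual $\Gamma$-limit sees no vortices.

Our interpolation comes from [6, 11]. Dual-norm estimates for graph Laplacians, in the spirit of Lemma A.1, are used in [12]. Lemma 2.1 combines a standard pigeonhole argument over scales with the averaged projection of [14].

## 2 Circular coordinates with vortices on manifolds

Let $\mathcal M$ be a closed, connected, oriented, smooth Riemannian manifold of dimension $d\ge2$, with volume $\mu$ and first Betti number $k\ge1$. Fix an isometric embedding $\mathcal M\subset\mathbb R^{\bar d}$.

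**Harmonic forms.** Let $\alpha_1,\dots,\alpha_k$ be harmonic forms representing a basis of $H^1(\mathcal M;\mathbb Z)$, with $L^2$ Gram matrix $Q$. Distances in $\mathbb R^k$ and $\mathbb T=\mathbb R^k/\mathbb Z^k$ refer to the norm $|p|_Q=(p^\top Qp)^{1/2}$. Set
$$b=\max\{|\alpha(x)|:\ x\in\mathcal M,\ \alpha\text{ a harmonic 1-form},\ \|\alpha\|_2=1\}.$$
For $d\ge3$, let $\omega_{d-2}$ be the area of the unit $(d-2)$-sphere, and put
$$d^*=\frac{d-1}{d-2},\qquad \gamma_d=\frac{1}{(d-1)\,\omega_{d-2}^{1/(d-2)}}.$$

**Flux.** We use currents as in [10] and write $\mathbf M$ for mass. An integral $(d-1)$-current can be pictured as an oriented hypersurface with integer multiplicities. An integrable 1-form $\beta$ also defines a $(d-1)$-current, namely $\zeta\mapsto\int\beta\wedge\zeta$. The *flux* of a $(d-1)$-current $S$ is
$$\Phi(S)=Q^{-1}\big(S(\star\alpha_a)\big)_{a=1}^k .$$
For a 1-form, this lists the coefficients of its harmonic part. The flux vanishes on boundaries, and by Poincaré duality it maps integral cycles onto $\mathbb Z^k$. Hence for integral $S$, the class of $\Phi(S)$ in $\mathbb T$ depends only on $\partial S$. Define
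$$A(\tau)=\{\Phi(S)\bmod\mathbb Z^k:\ S\text{ integral},\ \mathbf M(\partial S)\le\tau\}.$$

We write $|S|_*=\inf_T\mathbf M(S-\partial T)$, where $T$ ranges over $d$-currents. Then $|\Phi(S)|_Q\le b|S|_*$ and $|\partial S(\zeta)|\le|S|_*\|d\zeta\|_\infty$.

**The Ginzburg–Landau energy.** For $v=v_1+iv_2\colon\mathcal M\to\mathbb C$, set
$$j(v)=\frac{v_1\,dv_2-v_2\,dv_1}{2\pi},\qquad F_\varepsilon(v)=\frac1{4\pi^2}\int\Big(|dv|^2+\frac{(1-|v|^2)^2}{2\varepsilon^2}\Big)d\mu. \tag{2.1}$$
If $v=e^{2\pi iu}$ with $u\colon\mathcal M\to\mathbb R/\mathbb Z$ smooth, these equal $du$ and $\|du\|_2^2$. We call $v$ *admissible* if it is Lipschitz and $|v|\le1$.

Writing $z\times z'=z_1z_2'-z_2z_1'$, we have
$$2\pi(j(v)-j(v'))=(v-v')\times d(v+v')-d(v\times v').$$
For bounded $W^{1,1}$ maps it follows that
$$|j(v)-j(v')|_*\le\int|v-v'|\,(|dv|+|dv'|)\,d\mu. \tag{2.2}$$

**Results from the literature.** Besides slicing and compactness for integral currents [10], we use three facts.

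**(F1)** For each integral $(d-1)$-current $S$ in $\mathcal M$, there is an integral $S'$ with $\partial S'=\partial S$ and $\mathbf M(S')\le C\mathbf M(\partial S)$. If $d\ge3$ and $\mathbf M(\partial S)$ is small, one can achieve $\mathbf M(S')\le C\mathbf M(\partial S)^{d^*}$ [10, 4.4.2]. In $\mathbb R^d$, $d\ge3$, each compactly supported integral $(d-2)$-cycle $\Gamma$ has an integral filling of mass at most $\gamma_d\mathbf M(\Gamma)^{d^*}$ [4].

**(F2)** On a Euclidean ball, suppose that $\varepsilon_n\to0$, $F_{\varepsilon_n}(v_n)=O(|\log\varepsilon_n|)$ and $\partial j(v_n)\to\Gamma$ as currents. Then [1, 16]
$$\mathbf M(\Gamma)\le\liminf 2\pi F_{\varepsilon_n}(v_n)/|\log\varepsilon_n|.$$
Applying this on small balls in almost isometric charts gives a local version, valid for a fixed metric or a smoothly convergent sequence of metrics. The mass measure of $\Gamma$ is at most any weak limit of the energy densities multiplied by $2\pi/|\log\varepsilon_n|$.

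**(F3)** If $d\ge3$ and $S$ is integral, there are maps $v_\varepsilon$ on $\mathcal M$ with $\partial j(v_\varepsilon)\to\partial S$ and
$$\limsup 2\pi F_\varepsilon(v_\varepsilon)/|\log\varepsilon|\le\mathbf M(\partial S).$$
This is [7, Theorem C(ii)] for the trivial bundle. After truncation [7, Lemma 2.1] and smoothing, the maps are admissible.

**Vortex rings.** Let $d\ge3$. In $\mathbb R^{d-1}\times\mathbb R$, let $B=\{|z'|\le1,\ z_d=0\}$, with boundary sphere $\Sigma$. Choose a smooth cut-off $\chi$ that equals one near $B$ and is supported in $\{|z|<2\}$. Using the principal argument, put
$$\varphi(z)=\frac{\chi(z)}{2\pi}\arg\Big(\frac{|z'|^2-1}{2}+iz_d\Big).$$
This function jumps by one across $B$. Hence $u_0=\varphi\bmod\mathbb Z$ is smooth off $\Sigma$, and the integrable form $du_0$ differs from the suitably oriented disc $B$ by a boundary. Moreover,
$$|du_0|\le\frac1{2\pi\operatorname{dist}(\cdot,\Sigma)}+C,\qquad|\nabla^mu_0|\le C_m\operatorname{dist}(\cdot,\Sigma)^{-m}\quad(m\ge1).$$

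Given $x\in\mathcal M$ and a unit vector $\nu\in T_x\mathcal M$, take normal coordinates at $x$ with last axis $-\nu$. The *ring of radius $s$* is the map $u(z)=u_0(z/s)$, extended by zero. Integration over the disc gives, as $s\to0$,
$$\Phi(du)=\gamma_d(\omega_{d-2}s^{d-2})^{d^*}\big(p(x,\nu)+o(1)\big),\qquad p(x,\nu)=Q^{-1}(\alpha_a(\nu))_a. \tag{2.3}$$
The vectors $p(x,\nu)$ span $\mathbb R^k$, and their largest norm is $b$.

Set $v=\min\{1,\operatorname{dist}(\cdot,s\Sigma)/\varepsilon\}\,e^{2\pi iu}$. Polar coordinates normal to $s\Sigma$ give, as $s\to0$ and $\varepsilon/s\to0$,
$$2\pi F_\varepsilon(v)\le(1+o(1))\,\omega_{d-2}s^{d-2}|\log\varepsilon|,\qquad\|j(v)-du\|_1\le C\varepsilon. \tag{2.4}$$

**Locating the vortices.** Conversely, every map of moderate energy is described by a hypersurface with controlled boundary.

**Lemma 2.1 (Vortex approximation).** *Fix $\theta\in(0,1)$. For all small $\varepsilon$ and every admissible $v$, there is an integral $(d-1)$-current $S$ with*
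$$\mathbf M(\partial S)\le C\,\frac{F_\varepsilon(v)}{|\log\varepsilon|},\qquad|j(v)-S|_*\le C\varepsilon^\theta F_\varepsilon(v).$$

*Proof.* Write $F=F_\varepsilon(v)$, and let $v_t=e^{t^2\Delta}v$ be the heat flow at time $t^2$. Then $|v_t|\le1$, $\|dv_t\|_2\le\|dv\|_2$, and $|dv_t|\le C/t$ for $t\le1$. The spectral theorem gives
$$\int_0^\infty\|v-v_t\|_2^2\,t^{-3}\,dt=C\|dv\|_2^2.$$
Also $\|1-|v|\|_2^2\le C\varepsilon^2F$. Thus some $t\in[\varepsilon^{(1+\theta)/2},\varepsilon^\theta]$ satisfies
$$\|v-v_t\|_2^2+\|1-|v_t|\|_2^2\le Ct^2F/|\log\varepsilon|.$$
By (2.2), $|j(v)-j(v_t)|_*\le CtF$. By the coarea formula,
$$\int_{|y|<1/4}\mathcal H^{d-2}(v_t^{-1}(y))\,dy\le Ct^{-2}\mu\{|v_t|<1/4\}\le CF/|\log\varepsilon|.$$

For $|y|<1/4$, let $u_y$ be $v_t$ followed by projection onto the unit circle along rays from $y$. We have $|u_y-v_t|\le C(1-|v_t|)$ and $|du_y|\le C|dv_t|/|v_t-y|$. Since $1/|z|$ is locally integrable in the plane,
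$$\int_{|y|<1/4}\int|u_y-v_t|(|du_y|+|dv_t|)\,d\mu\,dy\le C\int(1-|v_t|)|dv_t|\,d\mu\le CtF.$$
By Sard's theorem and Markov's inequality, there is a regular value $y$ with
$$\mathcal H^{d-2}(v_t^{-1}(y))\le CF/|\log\varepsilon|,\qquad|j(v_t)-j(u_y)|_*\le CtF.$$

For almost every ray from $y$, the preimage under $v_t$ is a compact oriented hypersurface with boundary $v_t^{-1}(y)$. By the coarea formula, $j(u_y)$ is the average of these level sets of $u_y$. Any two of them differ by the boundary of the preimage of a sector. Each therefore satisfies $|j(u_y)-S|_*=0$ and can serve as $S$. ∎

## 3 Discrete setting

**Sample and weights.** Let $X=\{x_1,\dots,x_N\}$ be i.i.d. with smooth density $\varrho>0$. Let $\kappa\colon[0,\infty)\to[0,\infty)$ be non-increasing and vanish on $[1,\infty)$. Write $m_l=\int_{\mathbb R^d}\kappa(|z|)|z|^l\,dz$, and assume $m_2>0$. Throughout,
$$h\to0,\qquad\frac{Nh^d}{\log N}\to\infty,\qquad L=\log\frac1h,\qquad\eta=h+(Nh^d)^{-1/2}.$$
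These conditions imply $\eta^2L\to0$.

Put $K_h(x,y)=h^{-d}\kappa(d_{\mathcal M}(x,y)/h)$. The edges are the pairs with $K_h>0$, each with one orientation. The inner product of [13] is $\langle c,c'\rangle_w=\sum_ew_ec(e)c'(e)$, where
$$w_{ij}=\frac{2dm_0^2}{m_2h^2}\,\frac{K_h(x_i,x_j)}{q_iq_j},\qquad q_i=\sum_{l\ne i}K_h(x_i,x_l). \tag{3.1}$$

**Energy and projection.** For a 1-form $\beta$, let $c_\beta(e)$ be its integral along the geodesic edge $e$. For $f\colon X\to\mathbb R$, let $df$ be its coboundary. We assume that the persistence step has succeeded, so that the selected classes are those of the $c_{\alpha_a}$. Let $\hat\alpha_a$ minimise $\|\cdot\|_w$ among the cochains $c_{\alpha_a}+df$, and let $\hat Q$ be the Gram matrix of the $\hat\alpha_a$.

A *candidate* is any function $g\colon X\to\mathbb R/\mathbb Z$. Its cochain $\omega(g)$ assigns to $(x_i,x_j)$ the representative of $g(x_j)-g(x_i)$ in $(-\frac12,\frac12]$. Algorithm 1 of [13] computes
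$$\mathcal E(g)=\|\omega(g)\|_w^2,\qquad P(g)=\hat Q^{-1}\big(\langle\hat\alpha_a,\omega(g)\rangle_w\big)_a. \tag{3.2}$$
If $g$ is the restriction of a fixed smooth map, then $dg=\sum n_a\alpha_a+df$ with $n\in\mathbb Z^k$. For small $h$ we have $\omega(g)=c_{dg}$, and so $P(g)=n$.

**Definition 3.1 (Integrality defect).** For $E\ge0$, let
$$D_N(E)=\sup\{\operatorname{dist}(P(g),\mathbb Z^k):\ \mathcal E(g)\le E\}.$$

The supremum is taken after the sample is drawn. Upper bounds on $D_N$ therefore apply to dictionaries of any size, including those fitted to the data.

**Theorem 3.2 (Sublogarithmic energy).** *Suppose that $\liminf E_N>0$ and $E_N=o(L)$.*

*(i) If $d\ge3$ and $Nh^d/L^4\to\infty$, then*
$$D_N(E_N)=(1+o_{\mathbb P}(1))\;\gamma_d\,b\,\Big(\frac{2\pi E_N}{\log(1/h)}\Big)^{\frac{d-1}{d-2}}.$$

*(ii) If $d=2$, then $D_N(E_N)=O_{\mathbb P}(\eta\sqrt{E_N}+h^\theta)$ for every $\theta\in(0,1)$.*

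For larger energies, consider the set
$$A_N(\tau)=\{P(g)\bmod\mathbb Z^k:\ \mathcal E(g)\le\tau L/(2\pi)\}.$$

**Theorem 3.3 (Logarithmic energy).** *Let $d\ge2$, $0\le\tau<\tau'$ and $\delta>0$. With probability tending to one, every point of $A_N(\tau)$ is within $\delta$ of $A(\tau)$, and every point of $A(\tau)$ is within $\delta$ of $A_N(\tau')$.*

Both theorems are proved in Appendix B. The exponent in Theorem 3.2 can be read off from a ring of radius $s$. Its energy is of order $s^{d-2}L$, while its projection is the flux through a disc and is of order $s^{d-1}$. On a surface, the ring becomes a pair of points, whose number does not decrease as they approach each other. This produces a positive threshold.

**Corollary 3.4 (The threshold).** *For $d\ge3$, we have $D_N(E_N)\to0$ in probability if and only if $E_N=o(L)$. For $d=2$, this convergence holds if $\limsup E_N/L<1/\pi$ and fails if $\limsup E_N/L>1/\pi$.*

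*Proof.* Let $d\ge3$. By (F1), $A(\tau)$ lies within $C\tau^{d^*}$ of zero for small $\tau$. For every $\tau>0$, it contains the non-zero flux of a small disc. Now let $d=2$. A non-zero integral boundary has mass at least two, so $A(\tau)=\{0\}$ for $\tau<2$. A suitable short arc gives a non-zero point of $A(2)$. In both cases, apply Theorem 3.3. ∎

**Comparison with the continuum.** Randomness enters the proofs only through the next result, which is proved in Appendix A.

**Proposition 3.5 (Two-sided comparison).** *Fix $p_0>0$. For large $N$, the following statements hold with probability at least $1-p_0$. The constants and $o(1)$ terms are deterministic and independent of $g$ and $v$.*

*(i) $\|\hat\alpha_a-c_{\alpha_a}\|_w\le C\eta$ and $|\hat Q-Q|\le C\eta$.*

*(ii) For every candidate $g$, there is an admissible $v$ with*
$$F_{hL}(v)\le(1+o(1))\mathcal E(g),\qquad|P(g)-\Phi(j(v))|\le C\big(\eta\sqrt{\mathcal E(g)}+h\,\mathcal E(g)\big).$$

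*(iii) Let $v$ be admissible and $F=F_{h/L}(v)$. There are points $y_i$ within distance $h$ of $x_i$ such that $g(x_i)=\arg v(y_i)/(2\pi)$, with $\arg0=0$, satisfies*
$$\mathcal E(g)\le(1+o(1))F,\qquad|P(g)-\Phi(j(v))|\le C\big(\eta\sqrt F+hLF\big).$$

**Other inner products.** One might hope that more accurate weights remove the logarithm. The definitions of $\hat Q$, $P$ and $D_N$ make sense for any weighted graph on a subset of $\mathcal M$ with short edges and invertible $\hat Q$. The following deterministic bound is proved in Appendix C.

**Theorem 3.6 (Reweighting does not help).** *Let $d\ge3$, $\theta\in(0,1)$ and $m\in\mathbb N$. For each $N$, take a graph on $N$ points of $\mathcal M$ with non-negative weights and edge lengths in $[N^{-1/\theta},N^{-\theta}]$. Suppose that $|\hat Q-Q|\le N^{-\theta}$ and*
$$|\langle c_\beta,c_{\beta'}\rangle_w-\langle\beta,\beta'\rangle|\le N^{-\theta}\|\beta\|_{C^m}\|\beta'\|_{C^m} \tag{3.3}$$
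*for all smooth 1-forms $\beta,\beta'$. Then there is $c>0$ such that, for each fixed $E>0$ and all large $N$,*
$$D_N(E)\ge c\,(E/\log N)^{(d-1)/(d-2)}.$$

**Consequences for selection.** The greedy step of [13] visits the candidates in order of increasing energy and keeps those whose projections increase the rank.

**Corollary 3.7 (Selection and rounding).** *Let $d\ge3$ and $Nh^d/L^4\to\infty$. Fix a finite dictionary of smooth maps and a number $0<E<\min_{n\in\mathbb Z^k\setminus\{0\}}|n|_Q^2$.*

*(i) With probability tending to one, there are $k$ candidates of energy at most $E$, each constant outside a ball of radius $o(1)$, whose projection matrix has least singular value at least $cL^{-d^*}$. If they are added to the dictionary, the greedy step returns exactly these candidates.*

*(ii) Let $n(g)$ be a lattice point nearest to $P(g)$. For each fixed $E'$, uniformly over $\mathcal E(g)\le E'$,*
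$$\mathcal E(g)\ge|n(g)|_Q^2-o_{\mathbb P}(1).$$
*In particular, with probability tending to one, every candidate of energy at most $E$ is rounded to zero.*

*Proof.* Bessel's inequality gives $\mathcal E(g)\ge P(g)^\top\hat QP(g)$. Since $\hat Q\to Q$ and $D_N(E')\to0$ in probability, (ii) follows. The same inequality shows that each smooth member of the dictionary eventually has either zero projection or energy above $E$.

For (i), choose $k$ independent vectors $p(x,\nu)$, and take the corresponding rings with $\omega_{d-2}s^{d-2}=\pi E/L$. Apply (2.3), (2.4) and Proposition 3.5(iii), whose error is $o(L^{-2})$. The resulting candidates have the stated properties and precede every smooth candidate with non-zero projection. ∎

After rounding, then, no candidate of bounded energy is asymptotically cheaper than the harmonic form in the class assigned to it.

## 4 Examples

### 4.1 Three independent angles

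On the flat torus $\mathbb R^3/\mathbb Z^3$, the three coordinate angles have energy one, $Q$ is the identity, $b=1$ and $\gamma_3=1/(4\pi)$. At the balanced bandwidth $h\asymp(\log N/N)^{1/7}$ of [13], Theorem 3.2 gives
$$D_N(E)=(1+o_{\mathbb P}(1))\,\frac{49\pi E^2}{\log^2N}.$$
On the same sample, the inner product of two fixed smooth forms has error $O_{\mathbb P}((\log N/N)^{2/7})$. A rank test with a tolerance of that size still accepts the rings of Corollary 3.7.

### 4.2 Surfaces

Let $\mathcal M$ be a surface of genus $k/2$. Send $x$ to the flux, modulo $\mathbb Z^k$, of a path from a base point to $x$. This is the Abel–Jacobi map, with $\mathbb T$ identified with the Jacobian. Let $W_m$ be the set of sums of $m$ points in its image. An integral boundary of mass at most $\tau$ is a sum of at most $\lfloor\tau/2\rfloor$ differences of points, so
$$A(\tau)=W_m-W_m,\qquad m=\lfloor\tau/2\rfloor.$$
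The limiting set thus changes only at multiples of the energy $L/\pi$.

It fills $\mathbb T$ exactly when $2m$ is at least the genus. Necessity follows by counting dimensions. For sufficiency, choose $k/2$ points at which no non-zero holomorphic form vanishes simultaneously. At a tuple containing them, the holomorphic map $\mathcal M^{2m}\to\mathbb T$ has surjective differential. Its image is an analytic subset with interior, and hence is all of $\mathbb T$.

On a two-dimensional torus, there is therefore a single transition. For fixed $\delta>0$, all projections at energy $(1-\delta)L/\pi$ are asymptotically integral, while those at energy $(1+\delta)L/\pi$ become dense modulo $\mathbb Z^2$.

## 5 Discussion

**Summary.** In our model, an energy bound can replace smoothness as a guarantee of approximate integrality, up to a logarithmic threshold. For $d\ge3$, the price is a logarithmic rate, attained by small vortex rings. Rounding the projections removes these rings from the selection.

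**Limitations.** We assume a noiseless sample from a closed oriented manifold, a monotone kernel and correctly selected classes. The bounds concern the worst candidate, and a particular dictionary may behave better. The exact constant is proved only when $Nh^d/L^4\to\infty$. On surfaces, we do not claim that Theorem 3.2(ii) is sharp, and we do not settle the case $E_N\sim L/\pi$.

**Future work.** Theorem 3.3 describes projections modulo the lattice. Finding the least energy for a prescribed $P(g)\in\mathbb R^k$ to bounded order would require a renormalised vortex energy on point clouds. Manifolds with boundary, where vortices can end on the boundary, also remain to be treated.

## A Proof of the two-sided comparison

We prove Proposition 3.5. Constants may depend on $\mathcal M$, the $\alpha_a$, $\varrho$, $\kappa$ and $p_0$.

**Step 1: Assign a cell to each point.** Choose $\delta=\delta_N\to0$ with $N(\delta h)^d/\log N\to\infty$. The Voronoi regions of a maximal $\delta h/2$-separated subset of $\mathcal M$ have diameter at most $\delta h$ and volume at least $c(\delta h)^d$. By Chernoff's inequality and a union bound, with probability tending to one each region $V$ contains $(1+o(1))N\int_V\varrho\,d\mu$ sample points. Divide it into parts $U_i$ of equal volume, one for each $x_i\in V$. Then, uniformly in $i$,
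$$\mu_i:=\mu(U_i)=\frac{1+o(1)}{N\varrho(x_i)}.$$
We regard functions on $X$ as functions on $\mathcal M$ that are constant on each $U_i$.

Let $K^\pm$ be the kernels of bandwidth $h$ with profiles $\kappa^-(t)=\kappa(t+2\delta)$ and $\kappa^+(t)=\kappa((t-2\delta)_+)$. The moments of these profiles converge to those of $\kappa$. By monotonicity,
$$K^-(x,y)\le K_h(x_i,x_j)\le K^+(x,y)\qquad(x\in U_i,\ y\in U_j).$$
It follows that $q_i=(1+o(1))m_0N\varrho(x_i)$, and hence
$$w_{ij}=(1+o(1))\frac{2d}{m_2h^2}K_h(x_i,x_j)\mu_i\mu_j,\qquad\sum_jw_{ij}\le Ch^{-2}\mu_i. \tag{A.1}$$

**Step 2: Interpolate and smooth.** Set $\psi(t)=\int_t^\infty s\kappa^-(s)\,ds$, so that $\psi\le\kappa^-$. Define
$$\Lambda f(x)=\frac1{\Theta(x)}\int h^{-d}\psi\big(d_{\mathcal M}(x,y)/h\big)f(y)\,d\mu(y),$$
where $\Theta$ is chosen so that $\Lambda1=1$. The $x$-gradient of the kernel under the integral is $h^{-2}K^-(x,y)\exp_x^{-1}y$. In normal coordinates, we find $\Theta=m_2/d+o(1)$ and, by oddness, $|d\Theta|\le Ch$. For a unit vector $\nu$ at $x$, this gives
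$$|\partial_\nu\Lambda f(x)|\le\frac1{\Theta(x)h^2}\int K^-(x,y)\big(|\langle\nu,\exp_x^{-1}y\rangle|+Ch^3\big)|f(y)-f(x)|\,d\mu(y).$$
The $K^-$-integral of the square of the bracket is $(1+o(1))m_2h^2/d$. For real $f$, take $\nu$ along the gradient, apply Cauchy–Schwarz, integrate in $x$ and use (A.1). This proves the first of the bounds
$$\|d\Lambda f\|_2^2\le(1+o(1))\|df\|_w^2,\qquad\|\Lambda f-f\|_2\le Ch\|df\|_w. \tag{A.2}$$
The second follows from Jensen's inequality. Both extend componentwise to complex $f$.

We also need a smoothing operator that commutes with $d$. Let $\Pi$ be the nearest-point projection onto $\mathcal M$. Let $R$ average the pull-backs by $x\mapsto\Pi(x+hz)$, where $z$ has a fixed smooth density supported in the unit ball of $\mathbb R^{\bar d}$. These maps are diffeomorphisms within $O(h)$ of the identity in $C^1$. Thus, for fixed smooth $\alpha$,
$$dR=Rd,\qquad\|Rf-f\|_2\le Ch\|df\|_2,\qquad|\langle\alpha,R\beta-\beta\rangle|\le Ch\|\beta\|_2. \tag{A.3}$$
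The operator $R$ has a smooth kernel of size $O(h^{-d})$, supported at distances $O(h)$.

For a sufficiently large constant $C_0$, put $\mathsf A\beta(x)=h^{-d}\int_{B(x,C_0h)}|\beta|\,d\mu$. This operator is bounded on $L^2$. If $e$ is an edge at $x_i$ and $x\in U_i$, then $|c_{R\beta}(e)|\le Ch\,\mathsf A\beta(x)$. By (A.1),
$$\|c_{R\beta}\|_w\le C\|\beta\|_2. \tag{A.4}$$

For $f\colon X\to\mathbb R$, write $f^\sharp=R\Lambda f$ and $f^\flat=f-f^\sharp|_X$. For $x\in U_i$,
$$|f^\flat(x_i)|\le|f-\Lambda f|(x)+|\Lambda f-R\Lambda f|(x)+Ch\,\mathsf A(d\Lambda f)(x).$$
Together with (A.1)–(A.3), this gives
$$\|f^\flat\|_2\le Ch\|df\|_w,\qquad\|df^\flat\|_w\le Ch^{-1}\|f^\flat\|_2\le C\|df\|_w. \tag{A.5}$$

**Step 3: Test harmonic forms against rough data.**

**Lemma A.1 (Consistency in dual norms).** *For large $N$, with probability at least $1-p_0$, the conclusions of Step 1 hold and each $\alpha\in\{\alpha_1,\dots,\alpha_k\}$ satisfies*
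$$|\langle c_\alpha,c_{R\beta}\rangle_w-\langle\alpha,\beta\rangle|\le C\eta\|\beta\|_2\quad\text{for all }\beta\in L^2, \tag{A.6}$$
$$|\langle c_\alpha,df\rangle_w|\le C\eta\|df\|_w\quad\text{for all }f\colon X\to\mathbb R. \tag{A.7}$$

*Proof.* We apply Markov's inequality finitely many times, with total failure probability below $p_0/2$.

Let $w^0$ be the weights (3.1) with $q_i$ replaced by $m_0N\varrho(x_i)$, and set $\sigma_i=|q_i/(m_0N\varrho(x_i))-1|$. Given $x_i$, the summands of $q_i$ are independent, with mean $m_0\varrho(x_i)+O(h^2)$ and variance $O(h^{-d})$. Thus $\mathbb E\sigma_i^2\le C\eta^2$, and we may assume $N^{-1}\sum\sigma_i^2\le C\eta^2$. Since $|w_{ij}-w^0_{ij}|\le C(\sigma_i+\sigma_j)w_{ij}$ and $|c_\alpha|\le Ch$, Cauchy–Schwarz and (A.1) give
$$|\langle c_\alpha,c\rangle_w-\langle c_\alpha,c\rangle_{w^0}|\le C\eta\|c\|_w\quad\text{for every cochain }c. \tag{A.8}$$

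Using the kernel of $R$, write $\langle c_\alpha,c_{R\beta}\rangle_{w^0}=\langle Y,\beta\rangle$, where
$$Y(y)=N^{-2}\sum_{i\ne j}H_y(x_i,x_j).$$
Here $|H_y|\le Ch^{-2d}$, and $H_y$ vanishes unless both arguments lie within $Ch$ of $y$. Terms with disjoint indices are independent. Terms sharing one index contribute $O((Nh^d)^{-1})$ to the variance of $Y(y)$, and terms sharing both contribute $O((Nh^d)^{-2})$. We may therefore assume $\|Y-\mathbb EY\|_2\le C\eta$.

To compute the mean, put $\beta'=R\beta$. Then
$$\langle\mathbb EY,\beta\rangle=\frac{N-1}{N}\frac d{m_2h^2}\iint K_h(x,y)\,c_\alpha(x,y)\,c_{\beta'}(x,y)\,d\mu(x)\,d\mu(y).$$
Substitute $y=\exp_x\xi$, with Jacobian $1+O(h^2)$, and let $\xi_s$ denote the geodesic flow. We have $c_{\beta'}(x,y)=\int_0^1\beta'(\xi_s)\,ds$, and $c_\alpha(x,y)=\alpha(\xi_s)+O(h^2)$ for each $s\in[0,1]$. The flow preserves $|\xi|$ and Liouville measure, so
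$$\int_{T\mathcal M}h^{-d}\kappa(|\xi|/h)\,\alpha(\xi_s)\beta'(\xi_s)\,d\xi\,d\mu=\frac{m_2h^2}{d}\langle\alpha,\beta'\rangle. \tag{A.9}$$
Hence $\langle\mathbb EY,\beta\rangle=\langle\alpha,\beta'\rangle+O(\eta\|\beta\|_2)$. With (A.3), (A.4) and (A.8), this proves (A.6).

For (A.7), split $df=c_{R\,d\Lambda f}+df^\flat$. Since $\langle\alpha,d\Lambda f\rangle=0$, the first part is controlled by (A.6) and (A.2). For the second, put
$$Z_i=hN\sum_{j\ne i}w^0_{ij}\,c_\alpha(x_i,x_j).$$
Given $x_i$, its variance is $O((Nh^d)^{-1})$. Its conditional mean is $O(h)$, because the linear term of $c_\alpha(x_i,\exp_{x_i}\xi)$ is odd. We may thus assume $N^{-1}\sum Z_i^2\le C\eta^2$. Summation by parts and (A.5) give
$$|\langle c_\alpha,df^\flat\rangle_{w^0}|=\frac1{hN}\Big|\sum_if^\flat(x_i)Z_i\Big|\le C\eta\|df\|_w.$$
Now use (A.8) and (A.5) once more. ∎

The difference $c_{\alpha_a}-\hat\alpha_a$ is the orthogonal projection of $c_{\alpha_a}$ onto the coboundaries. By (A.7), its norm is at most $C\eta$. Also $\|c_{R\alpha_a}-c_{\alpha_a}\|_w\le Ch$, so (A.6) gives $|\hat Q-Q|\le C\eta$. This proves part (i).

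**Step 4: Pass from a candidate to a map.** Let $u=u_1+iu_2=e^{2\pi ig}$, $v=\Lambda u$ and $\mathcal E=\mathcal E(g)$. The map $v$ is admissible. Since $\|du\|_w^2\le4\pi^2\mathcal E$ and $1-|v|\le|u-v|$, (A.2) gives $F_{hL}(v)\le(1+o(1))\mathcal E$.

Fix $\alpha=\alpha_a$, and write $\approx$ for equality up to $C(\eta\sqrt{\mathcal E}+h\mathcal E)$. Let $\tilde f(e)$ be the mean of $f$ over the endpoints of $e$, and define
$$G(f,f')=\langle c_\alpha,\tilde f\,df'\rangle_w.$$
By (A.1), (A.7) and the identity $d(ff')=\tilde f\,df'+\tilde f'\,df$,
$$|G(f,f')|\le C\|f\|_2\|df'\|_w,$$
$$|G(f,f')+G(f',f)|\le C\eta\big(\|f\|_\infty\|df'\|_w+\|f'\|_\infty\|df\|_w\big).$$
On each edge, $\sin(2\pi\omega(g))=\tilde u_1\,du_2-\tilde u_2\,du_1$. Since $|2\pi t-\sin2\pi t|\le Ct^2$ and $|c_\alpha|\le Ch$, we obtain
$$\pi\langle c_\alpha,\omega(g)\rangle_w\approx G(u_1,u_2)=G(u_1^\sharp,u_2^\sharp)+G(u_1^\flat,u_2^\sharp)+G(u_1,u_2^\flat).$$
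By (A.5), the second term is $\approx0$, and the third is $\approx-G(u_2^\flat,u_1)\approx0$.

For the first term, let $e$ be an edge at $x_i$ and let $x\in U_i$. On the region seen by the kernel of $R$ along $e$, the function $u_1^\sharp=Rv_1$ varies by at most $Ch\,\mathsf A(dv)(x)$. Therefore
$$\big|\tilde u_1^\sharp(e)\,c_{R\,dv_2}(e)-c_{R(u_1^\sharp dv_2)}(e)\big|\le Ch^2\,\mathsf A(dv)(x)^2.$$
The sum of these errors against $w_e|c_\alpha(e)|$ is at most $Ch\|dv\|_2^2$. By (A.6), (A.3) and $\langle\alpha,d(v_1v_2)\rangle=0$,
$$G(u_1^\sharp,u_2^\sharp)\approx\langle\alpha,u_1^\sharp\,dv_2\rangle\approx\langle\alpha,v_1\,dv_2\rangle=\pi\langle\alpha,j(v)\rangle.$$
By part (i), we can replace $c_\alpha$ by $\hat\alpha$ and $Q$ by $\hat Q$ within the same error. This proves part (ii).

**Step 5: Pass from a map to a candidate.** Put $\varepsilon=h/L$, $\lambda=L^{-1/8}$ and $W=(1-|v|^2)^2$. For a geodesic $\gamma$ from $x$ to $y$ of length $\ell\le2h$, parametrised by arc length, set
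$$I=\ell\int_\gamma|\partial_sv|^2\,ds,\qquad J=\frac{\ell}{\varepsilon^2}\int_\gamma W\,ds.$$
Let $\vartheta\in[0,\pi]$ be the angular distance between $\arg v(x)$ and $\arg v(y)$. There are three cases.

1. If $|v(x)|\le1-\lambda$, then $W(x)\ge\lambda^2$.
2. If $|v|\ge1-2\lambda$ on $\gamma$, then $\vartheta^2\le(1-2\lambda)^{-2}I$.
3. Otherwise, $|v|$ crosses $[1-2\lambda,1-\lambda]$ along $\gamma$. Then $I\ge\lambda^2$ and $I+J\ge(2\ell/\varepsilon)\int_\gamma|\partial_sv|\sqrt W\,ds\ge\lambda^2\ell/\varepsilon$.

In every case,
$$\vartheta^2\le\frac I{(1-2\lambda)^2}+\frac{\pi^2}{\lambda^2}\Big(W(x)+\frac{I+J}{\sqrt L}+I\,\mathbf 1_{\{\ell<h/\sqrt L\}}\Big).$$
Integrate this against $\frac{d}{4\pi^2m_2h^2}K^+(x,y)\,d\mu(x)\,d\mu(y)$, using the geodesic flow as in (A.9). The first term contributes at most $(1+o(1))F$. The others contribute at most
$$CL^{1/4}(L^{-2}+L^{-1/2}+L^{-1})F=o(1)F.$$

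Choose the $y_i$ independently and uniformly in $U_i$, and define $g$ as in part (iii). By (A.1) and the last estimate, the mean of $\mathcal E(g)$ is at most $(1+o(1))F$.

Let $u=e^{2\pi ig}$. For $x\in U_i$,
$$|u(x)-v(x)|\le1-|v(y_i)|+|v(y_i)-v(x)|.$$
The Poincaré inequality on the balls of radius $\delta h$ about the net points of Step 1, which have bounded overlap, shows that the mean of $\|u-v\|_2^2$ is at most $Ch^2F$. Some choice of the $y_i$ therefore satisfies
$$\mathcal E(g)+\frac{\|u-v\|_2^2}{h^2L}\le(1+o(1))F.$$
By (A.2) and (2.2), $|j(\Lambda u)-j(v)|_*\le Ch\sqrt L\,F$. Step 4 now gives part (iii). ∎

## B Proofs of the integrality theorems

Since $p_0$ is arbitrary, it suffices to argue deterministically along any sequence of samples satisfying Proposition 3.5. Note that $|\log(hL^{\pm1})|/L\to1$.

### Proof of Theorem 3.3

**Step 1: Compactness.** Suppose that the $v_N$ are admissible and $\limsup2\pi F_\varepsilon(v_N)/L\le\tau$, where $\varepsilon=hL$ or $\varepsilon=h/L$. Lemma 2.1 gives integral currents $S_N$ with bounded boundary mass and $|j(v_N)-S_N|_*\to0$.

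Using (F1), replace them by currents of bounded mass with the same boundaries. Their fluxes in $\mathbb T$ do not change. Along a subsequence, they converge to an integral current $S$, and
$$\partial j(v_N)\to\partial S,\qquad\Phi(j(v_N))\to\Phi(S)\ \text{ in }\mathbb T.$$
By (F2), $\mathbf M(\partial S)\le\tau$.

**Step 2: The first inclusion.** Let $\mathcal E(g_N)\le\tau L/(2\pi)$. The error in Proposition 3.5(ii) tends to zero, since $\eta^2L\to0$. By Step 1, every limit point of $P(g_N)$ in the compact torus $\mathbb T$ lies in $A(\tau)$. This proves the first inclusion.

**Step 3: The second inclusion.** Since $A(\tau)$ has a finite $\delta/2$-net, it suffices to approximate a single flux $\Phi(S)$ with $\mathbf M(\partial S)\le\tau$. For $d\ge3$, take $v_\varepsilon$ from (F3).

For $d=2$, we can add short arcs to $S$ so that $\partial S$ consists of at most $\tau$ distinct points with multiplicities $\pm1$. This changes the flux by an arbitrarily small amount. The multiplicities sum to zero, so there is a smooth circle-valued map on the complement of the points that equals the correspondingly signed polar angle near each one. Multiply it by $\min\{1,\operatorname{dist}(\cdot,\partial S)/\varepsilon\}$. Integration in polar coordinates shows that the resulting $v_\varepsilon$ has the properties in (F3).

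In either case, put $v_N=v_{h/L}$. Every current obtained from a subsequence by Step 1 has boundary $\partial S$. Hence $\Phi(j(v_N))\to\Phi(S)$ in $\mathbb T$. Proposition 3.5(iii) supplies candidates with the same limiting projection and, for large $N$, energy at most $\tau'L/(2\pi)$. ∎

### Proof of Theorem 3.2

For $d=2$, apply Proposition 3.5(ii), and then Lemma 2.1 with $\varepsilon=hL$ and an exponent in $(\theta,1)$. Since $E_N=o(L)$, the resulting boundary has mass below one and therefore vanishes. Thus $\Phi(S)\in\mathbb Z^k$, and the two error bounds give (ii).

Now let $d\ge3$, and define $r=r_N\to0$ by $r^{d-2}=2\pi E_N/L$. Since $d^*\le2$ and $E_N$ is bounded below,
$$r^{d-1}\ge c\sqrt{E_N}/L^2.$$
By hypothesis, $\eta L^2\to0$. At energies $O(E_N)$, the projection errors in Proposition 3.5 and the approximation error in Lemma 2.1 are therefore $o(r^{d-1})$.

**Step 1: The lower bound.** Choose $(x,\nu)$ with $|p(x,\nu)|_Q=b$, and fix $\lambda\in(0,1)$. Take the ring with $\omega_{d-2}s^{d-2}=(1-\lambda)r^{d-2}$. By (2.3), (2.4) and Proposition 3.5(iii), for large $N$ there is a candidate with $\mathcal E(g)\le E_N$ and
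$$|P(g)|_Q=(1+o(1))\,\gamma_db\,(1-\lambda)^{d^*}r^{d-1}.$$
This tends to zero, so the nearest lattice point is the origin. Let $\lambda\to0$.

**Step 2: Reduce the upper bound to a small hypersurface.** Let $\mathcal E(g_N)\le E_N$, and pass to a subsequence along which $r^{1-d}\operatorname{dist}(P(g_N),\mathbb Z^k)$ tends to its upper limit. Take $v_N$ from Proposition 3.5(ii), with $\varepsilon=hL$.

Lemma 2.1 gives an integral current whose boundary $\Gamma_N$ has mass at most $Cr^{d-2}$. By (F1), $\Gamma_N=\partial S_N$ for an integral $S_N$ of mass at most $Cr^{d-1}$. Changing the filling changes the flux by a lattice vector, so
$$\operatorname{dist}(P(g_N),\mathbb Z^k)\le|\Phi(S_N)|_Q+o(r^{d-1}).$$
Moreover, $|\Phi(S_N)|_Q=S_N(\star\alpha^N)$ for some harmonic form $\alpha^N$ with $\|\alpha^N\|_2=1$.

Dilate $\mathcal M\subset\mathbb R^{\bar d}$ by $1/r$, keeping the names of the maps and currents. On the dilated manifold:

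- $S_N$ and $\Gamma_N$ have bounded mass.
- $\partial j(v_N)-\Gamma_N\to0$, uniformly on test forms with bounded differential.
- The measure $e_N$, defined as $2\pi/L$ times the energy density of $F_{\varepsilon/r}(v_N)$, has total mass at most $1+o(1)$. Also $|\log(\varepsilon/r)|/L\to1$.
- The form $r^{1-d}\star\alpha^N$ becomes a closed form $\zeta_N$ with $|\zeta_N|\le b$ and $|\nabla\zeta_N|\le Cr$.

It remains to show that $\limsup S_N(\zeta_N)\le\gamma_db$.

**Step 3: Cut into cubes.** Fix $T>2$ and $\lambda>0$. Tile $\mathbb R^{\bar d}$ by a shifted grid of cubes $Z$ of side $T$. Let $\chi_Z$ be translates of a smooth cut-off with values in $[0,1]$, supported inside $Z$ and equal to one at distance at least one from its faces.

For a uniformly random shift, the expected mass of $\Gamma_N$ within distance one of the faces is $O(1/T)$. By the slicing inequality, so is the expected total mass of the slices of $S_N$ by the grid hyperplanes. We can thus choose the shift so that the restrictions $S_Z$ of $S_N$ to the cubes are integral, sum to $S_N$, and satisfy
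$$\partial S_Z=\chi_Z\Gamma_N+B_Z,\qquad\sum_Z\mathbf M(B_Z)\le C/T.$$
In particular, $\sum_Z\mathbf M(\partial S_Z)\le C$. The constants do not depend on $T$ or $\lambda$.

The part of the manifold in each cube lies well inside a normal coordinate ball of bounded radius, on which the metric converges smoothly to the Euclidean one. Since $\zeta_N$ is exact on this ball, (F1) gives
$$|S_Z(\zeta_N)|\le C\mathbf M(\partial S_Z)^{d^*}.$$
The cubes with $\mathbf M(\partial S_Z)\le\lambda$ therefore contribute at most $C\lambda^{1/(d-2)}$ in total.

**Step 4: Take limits in the remaining cubes.** At most $C/\lambda$ cubes remain. Pass to a subsequence along which their number is constant and, in each chart, all the following converge: $S_Z$, $\Gamma_N$ and $e_N$ weakly, and $\chi_Z$ and $\zeta_N$ uniformly. Denote the limits by $S^\infty_Z$, $\Gamma^\infty$, $e^\infty$, $\chi^\infty$ and $\zeta^\infty$.

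The current $S_Z^\infty$ is integral, and $\zeta^\infty$ is a constant form of norm at most $b$. The value $S_Z^\infty(\zeta^\infty)$ depends only on $\partial S_Z^\infty$. Almgren's inequality in (F1) hence gives
$$\lim S_Z(\zeta_N)\le b\,\gamma_d\,\mathbf M(\partial S_Z^\infty)^{d^*}.$$
By (F2), the mass measure of $\Gamma^\infty$ is at most $e^\infty$. Consequently,
$$\mathbf M(\partial S_Z^\infty)\le\lim\int\chi_Z\,de_N+\liminf\mathbf M(B_Z).$$
Since $\sum_Z\chi_Z\le1$, these boundary masses sum to at most $1+C/T$. Using $\sum t_i^{d^*}\le(\sum t_i)^{d^*}$, we obtain
$$\limsup S_N(\zeta_N)\le\gamma_db\,(1+C/T)^{d^*}+C\lambda^{1/(d-2)}.$$
Letting $T\to\infty$ and $\lambda\to0$ completes the proof. ∎

## C Other choices of weights

We prove Theorem 3.6. Let $\ell_e$ be the length of an edge, and write $Z^\rho$ for the $\rho$-neighbourhood of a set $Z$. Put $t=N^{-\theta/(2m+4)}$. Then $N^{-\theta}t^{-2m-2}=t^2$, and all edges have length $o(t)$.

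**Step 1: Consequences of consistency.** By Pythagoras' theorem and the hypotheses,
$$\|\hat\alpha_a-c_{\alpha_a}\|_w^2=\|c_{\alpha_a}\|_w^2-\hat Q_{aa}\le CN^{-\theta}. \tag{C.1}$$
Given $Z\subset\mathcal M$, take a cut-off $\chi$ that equals one on $Z^t$, is supported in $Z^{3t}$, and satisfies $\|\chi\|_{C^m}\le Ct^{-m}$. Apply (3.3) to the forms $\chi\,dz_l$, where the $z_l$ are the ambient coordinates, and sum over $l$. Since short chords and geodesics have comparable lengths,
$$\sum_{e\text{ meeting }Z}w_e\ell_e^2\le C\big(\mu(Z^{3t})+t^2\big). \tag{C.2}$$

**Step 2: Place a ring at random.** Let $s^{d-2}=c_1E/\log N$. Take a ring of radius $s$ at $(x,\nu)$ with $|p(x,\nu)|_Q=b$. Translate it, in normal coordinates, by a uniform vector in the ball of radius $s$. Call the resulting map $u$, its singular sphere $\Gamma$, and its restriction to the vertices $g$. Formula (2.3) remains valid.

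The cochain $\omega(g)$ vanishes on edges missing $B(x,3s)$. For an edge $e$ at $x_i$,
$$|\omega(g)(e)|\le C\min\Big\{1,\frac{\ell_e}{\operatorname{dist}(x_i,\Gamma)}\Big\},\qquad\mathbb P\big(\operatorname{dist}(x_i,\Gamma)<\rho\big)\le\frac{C\rho^2}{s^2}.$$
As $\ell_e\ge N^{-1/\theta}$, it follows that $\mathbb E\,\omega(g)(e)^2\le C\ell_e^2s^{-2}\log N$. By (C.2),
$$\mathbb E\,\mathcal E(g)\le Cs^{d-2}\log N\le E$$
when $c_1$ is small. Fix a translation with $\mathcal E(g)\le E$.

**Step 3: Compute its projection.** Let $\beta$ be $du$ multiplied by a cut-off at scale $t$ that vanishes on $\Gamma^t$ and equals one off $\Gamma^{2t}$. Then
$$\|\beta\|_{C^m}\le Ct^{-m-1},\qquad\|\beta\|_2^2\le C\log N,\qquad\|\beta-du\|_1\le Ct.$$
By (3.3), $\|c_\beta\|_w^2\le C\log N$. The cochains $\omega(g)$ and $c_\beta$ agree on all edges missing $\Gamma^{2t}$. Since $\mu(\Gamma^{5t})\le Ct^2$, Cauchy–Schwarz and (C.2) give
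$$|\langle c_{\alpha_a},\omega(g)-c_\beta\rangle_w|\le Ct\sqrt{\log N}.$$
Combining this with (3.3), (C.1) and the bound on $\hat Q-Q$, we find
$$P(g)=\Phi(du)+O\big(t\sqrt{\log N}\big).$$
The error is $o(s^{d-1})$. By (2.3), $P(g)$ tends to zero and has norm at least $c(E/\log N)^{d^*}$, which proves the theorem. ∎
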